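# STORAGE AND ORDER OF CONVERGENCE IN UNCONSTRAINED MINIMIZATION: FROM THE THREE-TERM RECURRENCE TO THE VARIABLE METRIC

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how fast a method that stores only $mn$ real numbers can minimize strongly convex functions of $n$ variables with Lipschitz gradient and hessian. We consider deterministic semialgebraic methods, in exact arithmetic, whose trial points eventually never give up a fixed fraction of the correct digits already found. For $m$ between an absolute constant and $n$, the best R-order $p$ per function and gradient evaluation satisfies

$$n\ln p=\ln m+O(\ln\ln m).$$

An order of this size is attained, without line searches, by a checkpointed form of the three-term-recurrence (TTR) method.

## 1. Introduction

Our problem is to minimize $f(x)$, $x\in R^n$, when only $mn$ real numbers may be carried from one evaluation of $f$ and its gradient $g$ to the next. We take $f$ from the class $\mathcal F$ of functions whose hessian is Lipschitz continuous and satisfies $\mu I\le\nabla^2f\le LI$ for some $0<\mu\le L$. The minimizer is $x^*$.

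On a quadratic, storage hardly matters. Nazareth, 1982, redefined the search directions of the BFGS algorithm in terms of gradient differences. He showed that on a quadratic, whatever the step lengths, they are the directions of the TTR method (Nazareth, 1977), which needs only a few vectors. He closed by suggesting a limited memory implementation.

On general functions the known rates of the two kinds of method are far apart. Call $\ln p$ the *efficiency* of a method of R-order $p$. The number of steps needed for accuracy $\epsilon$ is asymptotically $\ln\ln(1/\epsilon)/\ln p$.

With a few vectors one can double the number of correct digits in about $n$ steps. Restarted conjugate gradients (Cohen, 1972) and truncated Newton methods (Dembo and Steihaug, 1983) do this, with efficiency about $(\ln2)/n$. We know of no better general guarantee when $m$ is small compared with $n$. The standard theorem for limited memory BFGS gives linear convergence (Liu and Nocedal, 1989), and the superlinear rate of Gao, Mokhtari and Koppel, 2023, needs a condition on the error in the hessian approximation.

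With a full matrix the efficiency is about $(\ln n)/n$. This is obtained by reusing a difference hessian (Shamanskii, 1967; Brent, 1973). Per iteration it is also obtained by variable metric methods, under hypotheses on the iterates (Schuller, 1974; Ritter, 1980) or with optimally chosen updates (Kumada, Marumo and Takeda, 2027).

Is this gap forced by storage, and what happens between the two extremes? To answer we must say what a method is. A *method with storage $M$* consists of an initial state $\sigma_1\in R^M$ and semialgebraic maps $X$ and $\Phi$, which generate

$$x_k=X(\sigma_k),\qquad \sigma_{k+1}=\Phi(\sigma_k,f(x_k),g(x_k))\in R^M. \tag{1.1}$$

The index $k$ counts all evaluations, including those made inside line searches. The maps need not be continuous. Any fixed program performing a bounded number of arithmetic operations, root extractions and comparisons between evaluations has this form, and its scratch space is not charged. Some regularity is indispensable, since an arbitrary map can encode a matrix in one real number.

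Put $e_k=\|x_k-x^*\|$ and $\bar e_k=\min_{j\le k}e_j$. A run has *order at least* $p>1$ if, whenever $1<p'<p$, we have $e_k\le\exp(-p'^{\,k})$ for all large $k$. It is *non-retreating* if, for every $\theta\in(0,1)$,

$$e_{k+1}\le \bar e_k^{\,\theta}\quad\text{for all large }k. \tag{1.2}$$

A convergent run satisfies (1.2) if, for example, each trial point is within a bounded multiple of $\|g(\hat x)\|$ of the best point $\hat x$ found so far.

Let $p(n,m)$ be the supremum of those $p$ for which some method with storage at most $mn$ has, on every $f\in\mathcal F$, a non-retreating run of order at least $p$. We prove that there is an absolute constant $C$ such that, for $C\le m\le n$,

$$\ln m-\ln\ln m-C\ \le\ n\ln p(n,m)\ \le\ \ln m+\ln\ln m+C. \tag{1.3}$$

Thus $m$ vectors improve on the efficiency $(\ln 2)/n$ by a factor of about $\log_2m$, however large $n$ is. Storage $n^{1+\delta}$, $0<\delta\le1$, buys asymptotically the fraction $\delta$ of the full matrix efficiency, and no method of our class does better.

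The lower estimate in (1.3) exploits a feature of Nazareth's directions. Since they do not involve the current gradient, they can be regenerated later from a few checkpoints. The linear algebra of this device is not new. Neuenhofen, 2015, recycles Krylov spaces from a few stored columns by power and Horner schemes. Eberly et al., 2006, use a compressed block Krylov inverse for lifting in exact linear algebra. We combine the device with the reuse of hessians due to Shamanskii and Brent.

The upper estimate is our main contribution. It joins a Gaussian conditioning argument, familiar from Simchowitz, El Alaoui and Recht, 2018, to the waist theorem of Gromov, 2003, and to an adversary in the manner of Nemirovski and Yudin, 1983. Memory lower bounds are known for nonsmooth convex functions, with storage counted in bits (Marsden et al., 2022; Blanchard, Zhang and Jaillet, 2023). We know of none for the order of convergence on smooth functions.

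## 2. Main Results

We begin with the method. Let $A>0$, let $H>0$ be diagonal, and let $d_1$ be given. With $d_0=0$, $\beta_1=0$ and $y_j=Ad_j$, the TTR directions are, up to scaling,

$$d_{j+1}=Hy_j-\alpha_jd_j-\beta_jd_{j-1}, \tag{2.1a}$$

$$\gamma_j=d_j^Ty_j,\qquad \alpha_j=\frac{y_j^THy_j}{\gamma_j},\qquad \beta_j=\frac{y_{j-1}^THy_j}{\gamma_{j-1}}. \tag{2.1b}$$

This is the Lanczos process for $HA$ in the inner product $u^TAv$. Call $d_1$ *cyclic* if the vectors $(HA)^ld_1$, $0\le l<n$, are independent. In that case $d_1,\dots,d_n$ are nonzero and conjugate, so that

$$A^{-1}=\sum_{j=1}^n d_jd_j^T/\gamma_j. \tag{2.2}$$

Fix $1\le r\le n$ and put $t=\lceil n/r\rceil$. The *checkpoints* are the $n\times2$ matrices $V_i=[d_{it+1},d_{it}]$, $0\le it<n$. There are at most $r$ of them.

**Lemma 2.1:** (cf. Neuenhofen, 2015). Let $d_1$ be cyclic. Given $H$, the checkpoints and the scalars (2.1b), one can compute $A^{-1}b$ for any $b$ with $2t-2$ multiplications by $A$, $O(n)$ further storage and $O(rnt)$ further operations.

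**Proof:** Let block $i$ consist of the indices $it<j\le\min(n,it+t)$. Define polynomials in $\lambda$ with coefficients in $R^2$ by

$$\pi^i_{it}=(0,1)^T,\qquad \pi^i_{it+1}=(1,0)^T,\qquad \pi^i_{j+1}=(\lambda-\alpha_j)\pi^i_j-\beta_j\pi^i_{j-1}.$$

For $j$ in block $i$ the degree of $\pi^i_j$ is less than $t$. If $\pi^i_{j,l}$ are its coefficients, (2.1a) gives

$$d_j=\sum_{l=0}^{t-1}(HA)^lV_i\,\pi^i_{j,l}. \tag{2.3}$$

First form $(AH)^lb$ successively for $0\le l<t$, retaining only the pairs $\phi_{i,l}=V_i^T(AH)^lb$. Next compute, block by block,

$$\tau_j=\frac1{\gamma_j}\sum_l(\pi^i_{j,l})^T\phi_{i,l},\qquad \psi_{i,l}=\sum_{j\text{ in block }i}\tau_j\,\pi^i_{j,l}.$$

By (2.3), $\tau_j=d_j^Tb/\gamma_j$. Hence (2.2) and (2.3) give

$$A^{-1}b=\sum_j\tau_jd_j=\sum_{l=0}^{t-1}(HA)^l\sum_iV_i\psi_{i,l},$$

which we evaluate by Horner's rule. The first and last stages each take $t-1$ multiplications by $A$. The $\phi$'s and $\psi$'s occupy at most $4rt\le8n$ locations, and only three polynomials are needed at a time. This proves the lemma.

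We call this computation a *replay*. The next lemma lets us avoid breakdown of (2.1). For $s>0$ put

$$D_s=\mathrm{diag}(1,s,\dots,s^{n-1}),\qquad H=D_s^2,\qquad d_1=D_s\mathbf 1, \tag{2.4}$$

where $\mathbf 1=(1,\dots,1)^T$. Let $S=\{1+i/n^4:\ 1\le i\le n^3\}$.

**Lemma 2.2:** For every $A>0$ there is an $s\in S$ for which $d_1$ is cyclic.

**Proof:** Let $B=D_sAD_s$, so that $(HA)^ld_1=D_sB^l\mathbf 1$. The determinant of $[\mathbf 1,B\mathbf 1,\dots,B^{n-1}\mathbf 1]$ is a polynomial in $s$ of degree at most $n(n-1)^2<n^3$. It suffices to show that it is nonzero for small $s>0$.

If $\mu I\le A\le LI$, then $\mu D_s^2\le B\le LD_s^2$. So the $i$-th largest eigenvalue $\lambda_i$ of $B$ lies between $\mu s^{2i-2}$ and $Ls^{2i-2}$, and the eigenvalues are distinct for small $s$. A corresponding unit eigenvector $v$ satisfies

$$\mu\|D_sv\|^2\le\lambda_i,\qquad \|D_s^{-1}v\|^2\le L/\lambda_i.$$

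Hence $|v_j|\le(L/\mu)^{1/2}s^{|i-j|}$, and $|v^T\mathbf 1|\to1$ as $s\to0$. For small $s$ the vector $\mathbf 1$ therefore has a nonzero component along each eigenvector, and the determinant is nonzero. This proves the lemma.

We now define the algorithm for $f\in\mathcal F$. It keeps the point $\hat x$ of least function value found so far, together with $f(\hat x)$ and $g(\hat x)$. If $g(\hat x)=0$ it remains there. Each multiplication of a vector $v\ne0$ by $A$ is replaced by the gradient difference

$$\frac{g(\hat x+\lambda v)-g(\hat x)}{\lambda},\qquad \lambda=\frac{\|g(\hat x)\|}{\|v\|}, \tag{2.5}$$

after which $\hat x$ is updated. For $v=0$ it evaluates at $\hat x$ and returns $0$. Other quotients with zero denominator are taken to be $0$.

Fix an integer $J\ge2$, choose any $s\in S$, and evaluate at the starting point. For $i=1,2,\dots$, let $\eta_i$ be the value of $\|g(\hat x)\|$ at the beginning of cycle $i$. The cycle has four steps.

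1. Evaluate at $\hat x-g(\hat x)/i$.
2. Run (2.1) for $j=1,\dots,n$, using (2.4) and (2.5). Keep the checkpoints and the scalars.
3. Repeat the following $J$ times. Set $\bar x=\hat x$, let $w$ be the result of a replay with $b=g(\bar x)$, and put $x=\bar x-w$. Evaluate at $x$ if $\|x-\hat x\|\le i\|g(\hat x)\|$, and at $\hat x$ otherwise.
4. If now $\|g(\hat x)\|>\eta_i^J$, replace $s$ by the next element of $S$, cyclically.

**Theorem 2.1:** This algorithm is a method (1.1) with storage at most $(2r+C_0)n$, where $C_0$ is an absolute constant. It uses on average $O(rn)$ operations per evaluation. For every $f\in\mathcal F$ and every starting point, its run is non-retreating and has order at least

$$J^{1/(n+1+J(2t-1))},\qquad t=\lceil n/r\rceil. \tag{2.6}$$

**Proof:** The claims about storage and operations follow from Lemma 2.1, and they include scratch space. A cycle takes $n+1+J(2t-1)$ evaluations. We may suppose that $x^*$ is never hit. Constants in the rest of the proof may depend on $f,n,r$ and $J$, but not on $i$.

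The quantities $\|g(x)\|$, $\|x-x^*\|$ and $(f(x)-f(x^*))^{1/2}$ agree up to constant factors, and $f(\hat x)$ never increases. For $i\ge L$, step 1 multiplies $f(\hat x)-f(x^*)$ by at most $1-\mu/i$. Therefore $\eta_i\to0$.

Let $A=\nabla^2f(x^*)$, and call $s\in S$ *good* if $d_1$ is cyclic for this $A$. In cycle $i$ every difference (2.5) equals $\bar Av$, where $\bar A$ is the mean hessian on a segment within $O(\eta_i)$ of $x^*$. Thus $\|\bar A-A\|=O(\eta_i)$.

A replay returns $Wb$, where $W$ is a rational function of the matrices $\bar A$ met in step 2 and in that replay. Suppose $s$ is good. When all these matrices equal $A$, the denominators $\gamma_j$ are positive and $W=A^{-1}$, by Lemma 2.1. Hence $\|W-A^{-1}\|=O(\eta_i)$ for large $i$. Since

$$g(\bar x)=A(\bar x-x^*)+O(\|\bar x-x^*\|^2),$$

we obtain in step 3

$$\|x-x^*\|=O(\eta_i\|\bar x-x^*\|).$$

If $x$ is evaluated, then afterwards $f(\hat x)\le f(x)$. If it is refused and $i\ge2/\mu$, then

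$$\|x-x^*\|\ge(i\mu-1)\|\hat x-x^*\|\ge\|\hat x-x^*\|.$$

In both cases the repetition ends with $\|\hat x-x^*\|=O(\eta_i\|\bar x-x^*\|)$. Consequently $\eta_{i+1}=O(\eta_i^{J+1})$.

It follows that for large $i$ a good $s$ is never abandoned in step 4. By Lemma 2.2, $s$ changes only finitely often. So $\eta_{i+1}\le\eta_i^J$ for all large $i$, and eventually $\eta_i\le\exp(-cJ^i)$ for some $c>0$.

Every point evaluated in cycle $i$ is within $i\|g(\hat x)\|$ of the current $\hat x$. During that cycle we therefore have $e_{k+1}=O(i\,\bar e_k)$ and $\bar e_k=O(\eta_i)$. These estimates give both (1.2) and (2.6), and the theorem is proved.

We turn to the converse. It uses three standard properties of semialgebraic sets and maps, for which see van den Dries, 1998, Chapters 2, 3 and 6.

* A set defined from semialgebraic sets by quantifiers over real variables is semialgebraic.
* A semialgebraic family of nonempty sets has a semialgebraic selection.
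* Given finitely many semialgebraic sets and a semialgebraic map, there is a cylindrical cell decomposition, compatible with the sets and with the domain of the map, such that the map is continuous on each cell of its domain.

We also use the following result of Gromov, 2003; see Klartag, 2017, for a proof.

**Waist theorem:** Let $M\le N$ and let $F:R^N\to R^M$ be continuous. There is a $y\in R^M$ such that, for every $h>0$, the standard Gaussian measure of the closed $h$-neighborhood of $F^{-1}(y)$ is at least the standard Gaussian measure of the centered ball of radius $h$ in $R^M$.

Let $Q\subset R^N$ be an open cube of side at most 1. Applying the normal distribution function to each coordinate and rescaling gives a 1-Lipschitz map of $R^N$ onto $Q$, which carries Gaussian measure to uniform measure. Hence every continuous $F:Q\to R^M$ has a fibre satisfying

$$\mathrm{vol}\,\{u:\ \|u-u'\|\le h\text{ for some }u'\in F^{-1}(y)\}\ \ge\ c\,h^M,\qquad 0<h\le1, \tag{2.7}$$

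where $c>0$ depends only on $Q$ and $M$. If $M>N$, this holds trivially for any nonempty fibre.

Identify the quadratics $q(x)=q(0)+b^Tx+\frac12x^TAx$ with Euclidean space $R^N$, $N=(n+1)(n+2)/2$, using the Frobenius norm for $A$. Let $x_1$ be the starting point of the method under study. Let $\Omega$ be the closed ball of radius $1/2$ about the quadratic $\frac12\|x-x_1\|^2$. On $\Omega$ we have $\frac12I\le A\le2I$, and the minimizer $z(q)=-A^{-1}b$ is a Lipschitz function of $q$.

Fix an integer $T$ with $1\le T\le n-2$, and put

$$a=n-T-1.$$

The first step is to show that, without stored information, $T$ evaluations rarely locate the minimizer of a quadratic.

**Lemma 2.3:** Let points $\xi_1,\dots,\xi_T$ be chosen by Borel rules, each from the values and gradients of $q$ at the preceding points. Then for all $\delta>0$,

$$\mathrm{vol}\,\{q\in\Omega:\ \min_j\|\xi_j-z(q)\|\le\delta\}\le C_1\delta^{a},$$

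where $C_1$ depends only on $n$ and $\Omega$.

**Proof:** Let $q(0)$ and $b$ be standard normal, and let $A$ have density proportional to $\exp(-\mathrm{tr}A^2/4)$, all independently. The joint density is bounded below on $\Omega$, so it suffices to bound a probability.

Choose orthonormal $v_1,\dots,v_T$ successively so that $\xi_j\in U_j=\mathrm{span}(v_1,\dots,v_j)$. Let $\mathcal G_j$ denote the data $q(0),b,Av_1,\dots,Av_j$. These data determine the values and gradients at $\xi_1,\dots,\xi_j$, so we can take $v_{j+1}$ to be a Borel function of $\mathcal G_j$. Let $P_j$ be the orthogonal projector onto $U_j^\perp$.

In any fixed orthonormal basis, the entries of $A$ on and above the diagonal are independent centered normal variables, of variance 2 on the diagonal and 1 off it. By induction on $j$, the compression of $A$ to $U_{j-1}^\perp$ has a law of the same kind given $\mathcal G_{j-1}$. In particular, given $\mathcal G_{j-1}$ and $v_j^TAv_j$, the vector $P_jAv_j$ is standard normal in $U_j^\perp$. This space has dimension $n-j>a$.

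Let $E_j$ be the event that

$$u^TAu\ge\tfrac12\|u\|^2\quad\text{and}\quad\|Au\|\le2\|u\|\qquad\text{for all }u\in U_j.$$

It is determined by $\mathcal G_j$, and $\Omega\subset E_j\subset E_{j-1}$. On $E_j$ let $u_j$ minimize $q$ over $U_j$, and put $\rho_j=b+Au_j\in U_j^\perp$. We start from $u_0=0$ and $\rho_0=b$. We claim that

$$\mathrm E\big[\|\rho_j\|^{-a};E_j\big]\le C_2\,\mathrm E\big[\|\rho_{j-1}\|^{-a};E_{j-1}\big], \tag{2.8}$$

with $C_2$ depending only on $n$.

Condition on $\mathcal G_{j-1}$ and $v_j^TAv_j$, and suppose that these data do not exclude $E_j$. They determine the restriction of $q$ to $U_j$, and hence $w=u_j-u_{j-1}$ and $\lambda=v_j^Tw$. Since $w-\lambda v_j\in U_{j-1}$, they also determine the vector $\zeta$ in

$$\rho_j=P_j(\rho_{j-1}+Aw)=\zeta+\lambda P_jAv_j. \tag{2.9}$$

From $\rho_j\perp U_j$ and $\rho_{j-1}\perp U_{j-1}$ we get

$$w^TAw=-w^T\rho_{j-1}=-\lambda v_j^T\rho_{j-1}.$$

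On $E_j$ this gives $\|Aw\|^2\le4\|w\|^2\le8|\lambda|\,\|\rho_{j-1}\|$.

If $|\lambda|\le\|\rho_{j-1}\|/32$, it follows that $\|\rho_j\|=\|\rho_{j-1}+Aw\|\ge\|\rho_{j-1}\|/2$ on $E_j$. Otherwise we use (2.9). The normal density is bounded, and $\|u\|^{-a}$ is locally integrable in dimension $n-j>a$. So the conditional mean of $\|\zeta+\lambda P_jAv_j\|^{-a}$ is at most a constant times $|\lambda|^{-a}\le32^a\|\rho_{j-1}\|^{-a}$, uniformly in $\zeta$. This establishes (2.8).

Since $\mathrm E\|b\|^{-a}<\infty$, we conclude that $\mathrm E[\|\rho_T\|^{-a};\Omega]$ is bounded in terms of $n$. On $\Omega$, the point $u_T$ is the point of $U_T$ nearest to $z(q)$ in the $A$-norm. Hence $\|\rho_T\|\le2\|\xi_j-z(q)\|$ for every $j$. Markov's inequality now proves the lemma.

Now fix a method with storage $M$, and put

$$K=\lfloor M/a\rfloor+1.$$

For $\sigma\in R^M$ and $q\in\Omega$, start the method in state $\sigma$ and run it on $q$. Let $\Delta(\sigma,q)$ be the least distance from $z(q)$ to its first $T$ points. The function $\Delta$ is semialgebraic.

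The next lemma is the central step. Even a state prepared with full knowledge of $q$ cannot guarantee accuracy $h^K$ on all quadratics within $h$ of $q$.

**Lemma 2.4:** Every nonempty open subset of $\Omega$ contains an open cube $Q$ with the following property, for some $h_0>0$. For all $q\in Q$, $0<h<h_0$ and $\sigma\in R^M$, there is a $q'\in\Omega$ with

$$\|q'-q\|\le h,\qquad \Delta(\sigma,q')>h^K.$$

**Proof:** Choose an open cube $Q_0$ in the given set, and $h_1\in(0,1)$, so that the $h_1$-neighborhood of $Q_0$ lies in $\Omega$. Let $Z$ consist of the pairs $(q,h)\in Q_0\times(0,h_1)$ for which some $\sigma$ satisfies

$$\Delta(\sigma,q')\le h^K\quad\text{whenever }\|q'-q\|\le h. \tag{2.10}$$

Then $Z$ is semialgebraic, and there is a semialgebraic choice $\sigma=F(q,h)$ satisfying (2.10) on $Z$.

Take a cylindrical decomposition, with $h$ as last coordinate, which is compatible with $Z$ and $Q_0\times(0,h_1)$ and makes $F$ continuous on each cell of $Z$. Above an open cell in $Q_0$, the lowest cell in $h>0$ has the form $0<h<\varphi(q)$, with $\varphi$ continuous and positive. It therefore contains a product $Q\times(0,h_0)$, with $Q$ an open cube. If this cell is disjoint from $Z$, the lemma holds.

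Otherwise the cell lies in $Z$, and $F(\cdot,h)$ is continuous on $Q$ for each $h<h_0$. By (2.7), for each such $h$ some fibre $\{q\in Q:F(q,h)=\sigma\}$ has an $h$-neighborhood of volume at least $ch^M$. By (2.10), $\Delta(\sigma,\cdot)\le h^K$ throughout that neighborhood. Lemma 2.3, applied to the method started in this one state $\sigma$, gives

$$ch^M\le C_1h^{Ka}.$$

The constants do not depend on $h$, and $Ka>M$. Letting $h\to0$ gives a contradiction, which proves the lemma.

**Theorem 2.2:** Let a method (1.1) have storage $M$, let $1\le T\le n-2$, and put

$$p=\left(4\left\lfloor\frac{M}{n-T-1}\right\rfloor+4\right)^{1/T}. \tag{2.11}$$

There is a three times continuously differentiable $f\in\mathcal F$ on which the run either fails to be non-retreating or satisfies

$$e_k\ge\exp(-c\,p^k)\quad\text{for all }k,$$

for some constant $c$. Moreover $\|x_1-x^*\|$, $\sup\|\nabla^2f-I\|$ and $\sup\|\nabla^3f\|$ can be made arbitrarily small.

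**Proof:** Note that $p^T=4K$. Take $Q$ and $h_0$ from Lemma 2.4, with $Q$ as close to the center of $\Omega$ as we please. Let $B(z,\varepsilon)$ denote an open ball. Fix a smooth function $\chi$ on $R^n$ which equals 1 on $B(0,1/4)$ and 0 outside $B(0,1/2)$.

A *stage* consists of an integer $k\ge0$, a radius $\varepsilon$, a smooth function $F$, and a quadratic $q\in Q$ with minimizer $z$, such that:

(i) $F=q$ on $B(z,\varepsilon)$;

(ii) the first $k$ points of the run on $F$ lie outside $B(z,\varepsilon)$.

Initially $k=0$, $F=q$ is the center of $Q$, and $\varepsilon=\varepsilon_0$ is small. The constants implied by $O(\cdot)$ below depend neither on the stage nor on $\varepsilon_0$. We pass from one stage to the next by one of two moves.

*First move.* If $\|x_{k+1}-z\|\ge\varepsilon^p$, keep $F$ and $q$ and replace $(k,\varepsilon)$ by $(k+1,\varepsilon^p)$.

*Second move.* Otherwise apply Lemma 2.4 with $\sigma=\sigma_{k+1}$ and $h=\varepsilon^4$. This gives a quadratic $q'$ whose minimizer $z'$ satisfies $\|z'-z\|=O(\varepsilon^4)$. Put

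$$F'(x)=F(x)+\chi\big((x-z)/\varepsilon\big)\,\big(q'(x)-q(x)\big). \tag{2.12}$$

By (ii), the first $k$ evaluations are unaffected, and so are $\sigma_{k+1}$ and $x_{k+1}$. By (i), $F'=q'$ on $B(z,\varepsilon/4)$.

Let $j$ be the least index in $1,\dots,T$ for which the point $x_{k+j}$ of the run on $F'$ lies outside $B(z,\varepsilon/4)$. If there is none, let $j=T$. The points $x_{k+1},\dots,x_{k+j}$ are also those of the run on $q'$ from $\sigma_{k+1}$. Their distances from $z'$ therefore exceed $\varepsilon^{4K}$. Since $B(z',\varepsilon^{4K})\subset B(z,\varepsilon/4)$, the data

$$k+j,\qquad \varepsilon^{4K},\qquad F',\qquad q'$$

satisfy (i) and (ii). Call this move *short* if $j<T$.

If $\varepsilon_0$ is small, every move replaces $\varepsilon$ by at most $\varepsilon^p<\varepsilon/4$. The total change in $q$ is then $O(\varepsilon_0^4)$, so $q$ remains in $Q$ and the construction continues indefinitely.

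The correction in (2.12) has $C^3$ norm $O(\varepsilon^4/\varepsilon^3)=O(\varepsilon)$. Hence the corrections are summable in $C^3$, and the functions $F$ converge to a function $f$ which differs from the initial quadratic by $O(\varepsilon_0)$ in that norm. In particular $f\in\mathcal F$. The points $z$ converge, and $\nabla F(z)=0$ at every stage, so their limit is $x^*$. At every stage,

$$\|z-x^*\|=O(\varepsilon^4). \tag{2.13}$$

This proves the last sentence of the theorem.

By (ii), all later corrections vanish near the points already evaluated. The points constructed are thus those of the run on $f$. By (ii) and (2.13), $\bar e_k\ge\varepsilon/2$ at every stage with $k\ge1$.

Suppose there are infinitely many short moves. In each of them $j\ge2$, because $x_{k+1}\in B(z,\varepsilon/4)$. With $p_0=\min(p,4)>1$, (2.13) gives

$$\bar e_{k+j-1}\le e_{k+1}=O(\varepsilon^{p_0}),\qquad e_{k+j}\ge\varepsilon/8.$$

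Since $\varepsilon\to0$, condition (1.2) fails for any $\theta\in(1/p_0,1)$.

Suppose instead that there are finitely many. All other moves leave $p^{-k}\ln(1/\varepsilon)$ unchanged, so this quantity is bounded by some $c'$. Successive stages have indices at most $T$ apart. Hence $e_k\ge\frac12\exp(-c'p^{k+T})$ for every $k$, and the theorem is proved.

For example, if $M=mn$ and $n\ge4$, the choice $T=\lfloor n/2\rfloor-1$ gives $p\le(8m+4)^{1/T}$. So for non-retreating methods with a fixed number of vectors, the efficiency of $n$-step quadratic convergence is optimal up to a factor independent of $n$. A better choice of $T$ gives our main result.

**Theorem 2.3:** There is an absolute constant $C$ such that the optimal order $p(n,m)$ of non-retreating methods (1.1) on $\mathcal F$ satisfies (1.3) whenever $C\le m\le n$.

**Proof:** Let $m$ be large. In Theorem 2.1 take

$$r=\lfloor(m-C_0)/2\rfloor\ge m/3,\qquad J=\lceil m/\ln m\rceil.$$

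Then $2t-1\le3n/r\le9n/m$, and a cycle has at most $n(1+19/\ln m)$ evaluations. Hence

$$n\ln p(n,m)\ge\frac{\ln m-\ln\ln m}{1+19/\ln m}\ge\ln m-\ln\ln m-19.$$

In Theorem 2.2 take $T=n-1-\lceil n/\ln m\rceil\ge n(1-3/\ln m)$. Then

$$n\ln p(n,m)\le\frac{\ln(4m\ln m+4)}{1-3/\ln m}=\ln m+\ln\ln m+O(1).$$

This proves the theorem.

Condition (1.2) can be dropped from Theorem 2.2 if the evaluations may contain very small errors, and a quadratic objective then suffices. To see this, put $\varepsilon_{i+1}=\varepsilon_i^{4K}$ with $\varepsilon_0$ small, and let $q_0$ be the center of $Q$. Obtain $q_{i+1}$ from $q_i$ by Lemma 2.4, with $h=\varepsilon_i^4$ and $\sigma=\sigma_{iT+1}$, and use it to answer evaluations $iT+1,\dots,(i+1)T$.

Take $q_\infty=\lim q_i$ as the true objective. Then $\|q_{i+1}-q_\infty\|\le2\varepsilon_{i+1}^4$, so $\bar e_k\ge\varepsilon_{i+1}/2$ during these evaluations. Thus $e_k\ge\exp(-cp^k)$, although the $k$-th answer is exact for a quadratic within $32\,\bar e_k^{\,4}$ of $q_\infty$. We do not know whether (1.2) can be dropped when all evaluations are exact.

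## 3. Specialization to Quadratic Functions

The equivalence in Nazareth, 1982, concerns the minimization of one quadratic. Storage becomes important when a second quadratic with the same hessian is to be minimized. The modified BFGS algorithm, after $n$ steps without breakdown, holds $A^{-1}$ and needs no further gradient differences. The TTR method must begin again. We show that Lemma 2.1 interpolates between them optimally up to constants, with no condition like (1.2).

A *solver of type $(M,\ell)$* receives $\sigma\in R^M$ and $b\in R^n$. It multiplies $\ell$ successively chosen vectors by $A$ and returns a vector. Its choices and its output are semialgebraic functions of $\sigma$, $b$ and the earlier products, and its workspace is unrestricted. It *serves* $A$ if, for some $\sigma$ depending on $A$, it returns $A^{-1}b$ for every $b$.

**Theorem 3.1:** For $1\le r\le n$ there is a solver of type $(2rn+3n+1,\ 2\lceil n/r\rceil-2)$ which serves every $A>0$. Conversely, if a solver of type $(M,\ell)$ serves a nonempty open set of positive definite matrices, then

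$$\ell+1>\frac{n^2}{4M+2n}. \tag{3.1}$$

**Proof:** For the first assertion, let $\sigma$ contain a value of $s$ from Lemma 2.2, the checkpoints and the scalars (2.1b), and apply Lemma 2.1.

For the second, put $K=\lfloor n/(2\ell+2)\rfloor$. Fix $\sigma$, and let $Z_\sigma$ be the semialgebraic set of $A>0$ for which this $\sigma$ yields $A^{-1}b$ for every $b$. We shall describe the members of $Z_\sigma$ by few real numbers.

Run the solver $K$ times, multiplying its output by $A$ at the end of each run. Let $U$ be the span of the vectors multiplied so far, so that $\dim U\le K(\ell+1)\le n/2$. At the start of each run take $b$ to be the first coordinate vector outside $AU$. After the last run, multiply the coordinate vectors in turn, so that finally $U=R^n$.

Whenever a vector outside the current $U$ is multiplied, let $v$ be its normalized component orthogonal to $U$. The component of $Av$ in $U$ is already known, by symmetry. Record the other $n-\dim U$ coordinates of $Av$, in a basis of $U^\perp$ obtained by Gram-Schmidt from the coordinate vectors. The whole record contains $n(n+1)/2$ numbers. From it the process can be reconstructed, and so it determines $A$.

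Each run begins with $b\notin AU$ and ends with $b\in AU$. At the multiplication where this changes,

$$Av=\lambda b+Au$$

for a scalar $\lambda$ and a vector $u$ in the previous $U$. The component of $Av$ in $U$ is known, and $A$ is known and positive definite on $U$. Hence $\lambda$ determines $u$, and therefore $Av$. Recording only $\lambda$ saves $n-\dim U-1\ge n/2$ numbers.

Partition $Z_\sigma$ according to the positions of these $K$ multiplications in the record. On each of the finitely many parts, the shortened record is an injective semialgebraic map. By the dimension theory of semialgebraic sets (van den Dries, 1998, Chapter 4),

$$\dim Z_\sigma\le\frac{n(n+1)}2-\frac{Kn}2,\qquad \dim\bigcup_\sigma Z_\sigma\le\frac{n(n+1)}2-\frac{Kn}2+M.$$

The union contains an open set, so $K\le2M/n$. Since $n/(2\ell+2)<K+1$, (3.1) follows and the proof is complete.

Theorem 3.1 is a linear analogue of the trade-off between time and memory for inverting a permutation, see Hellman, 1980, and Yao, 1990. Its proof follows the compression arguments used for that problem. It also explains the form of (1.3): with $m$ vectors a Newton step costs about $n/m$ evaluations, so about $m$ such steps can be taken in the time needed to measure a new hessian.

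Our results concern asymptotic order in exact arithmetic. The constants in the proof of Theorem 2.1 may be large, and we make no claim about the behaviour of the replay under rounding. The size of the term $O(\ln\ln m)$ in (1.3) remains open.
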